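\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Enc}{\mathrm{Encode}}
\newcommand{\Dec}{\mathrm{Decode}}
\newcommand{\KGen}{\mathrm{KeyGen}}
\newcommand{\pk}{\mathrm{pk}}
\newcommand{\LCS}{\mathrm{LCS}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Cpk}{\mathcal{C}^{\pk}_{\delta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gm}[1]{\gamma_q^{(#1)}}
\newcommand{\Capa}{\mathrm{Cap}_{q,L}}

\title{An Exact Adversarial-Deletion Ceiling for Capacity-Achieving\\
Codes against Polynomial-Size Channels}
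\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dehmel and Li showed that a multi-bit public-key pseudorandom code over a fixed
$q$-ary alphabet cannot correct a fraction $\delta>1-\gamma_q$ of
key-dependent deletions, where $\gamma_q$ is the Chv\'atal--Sankoff constant.
We show that pseudorandomness can be replaced by an assumption on the rate
alone, and that the resulting ceiling is exact.

Let $h_q$ be the $q$-ary entropy function. For every
$\delta\in(1-\gamma_q,1-1/q)$ there is an $\epsilon>0$ such that \emph{every}
code of rate at least $1-h_q(\delta)-\epsilon$ has error probability at least
$1/2-o(1)$ on a linear-time $\delta$-deletion channel that is given one
additional random codeword. Conversely, for every $\delta<1-\gamma_q$ and every
fixed $c$, we give a polynomial-time Monte Carlo construction of codes with rate
arbitrarily close to $1-h_q(\delta)$ that correct all $\delta$-deletion channels
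of circuit size $n^c$. These codes have no secret key and are pseudorandom for
circuits of that size; their running time grows with $c$. Thus the capacity of
polynomial-size deletion channels equals $1-h_q(\delta)$ for $\delta<1-\gamma_q$
and is strictly smaller for $1-\gamma_q<\delta<1-1/q$. The same holds for each
fixed list size $L$, with the Chv\'atal--Sankoff constant of $L+1$ strings. No
computational assumption is used.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{pseudorandom code} (PRC)~\cite{CG} corrects errors although its
codewords look uniform to efficient observers. Dehmel and Li~\cite{DL} found a
limit on the deletions that such a code can correct when its encoder is public.
Two independent codewords share a subsequence of length about $\gamma_q n$,
because two uniform strings do. A channel can therefore encode a second message
and delete its input down to a subsequence of both codewords. This rules out
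every deletion fraction $\delta>1-\gamma_q$.

The constant $\gamma_q$ seems to enter only because the codewords are required
to look uniform. Indeed, binary codes of positive rate correct any fraction below
$\sqrt2-1$ of worst-case deletions~\cite{BGH}, while $1-\gamma_2<0.208$. We ask
how much of the ceiling remains when pseudorandomness is dropped, and whether
what remains can be improved.

\subsection{Our results}

For $0<\delta<1-1/q$ put
\[
C_q(\delta):=1-h_q(\delta),\qquad
h_q(\delta):=\delta\log_q(q-1)-\delta\log_q\delta-(1-\delta)\log_q(1-\delta).
\]
This is the best rate against $\delta$-deletion channels that see the codeword
but know nothing about the key (Section~\ref{sec:scope}). Let $\gm r$ be the
asymptotic normalised length of a longest common subsequence (LCS) of $r$ uniform
strings, so that $\gm2=\gamma_q$. We fix $q\ge2$ and a list size $L\ge1$
throughout. Unique decoding is the case $L=1$.

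Our main result is that the ceiling applies to every code whose rate is close to
$C_q(\delta)$. For each $\delta\in(1-\gm{L+1},1-1/q)$ there is an $\epsilon>0$
such that every code of rate at least $C_q(\delta)-\epsilon$ fails with
probability at least $1/(L+1)-o(1)$ on a linear-time channel that is given $L$
further random codewords (Theorem~\ref{thm:main}). The code may be inefficient
and its decoder may hold a secret key. The attack lies in the
public-key-dependent class of~\cite{DL} whenever the encoder is efficient and
public. It can always be hardwired into a circuit of size $O(n\log n)$.

The threshold cannot be lowered. For $\delta<1-\gm{L+1}$ and fixed $c$ we
construct polynomial-time codes, depending on a public random string, that
approach the rate $C_q(\delta)$ against all channels of size $n^c$
(Theorem~\ref{thm:codes}). Writing $\Capa(\delta)$ for the capacity of
polynomial-size deletion channels, we obtain
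\[
\Capa(\delta)=C_q(\delta)\ \text{ for }0<\delta<1-\gm{L+1},
\qquad
\Capa(\delta)<C_q(\delta)\ \text{ for }1-\gm{L+1}<\delta<1-\tfrac1q
\]
(Corollary~\ref{cor:capacity}). For binary unique decoding the transition is at
$1-\gamma_2$, which lies between $0.173$ and $0.208$~\cite{Lueker,Heineman}.

The lower bound has two parts. Call a word \emph{normal} if its short factors
have nearly uniform frequencies. First, \emph{any} $r$ normal words have a common
subsequence of length nearly $\gm r n$, however they are related
(Lemma~\ref{lem:pointwise}). This already extends the ceiling of~\cite{DL}, at
any rate, to codes for which only a single codeword is required to look uniform
(Corollary~\ref{cor:single}). Second, rate close to $C_q(\delta)$ forces
normality (Proposition~\ref{prop:rate}). We analyse a channel that tends to
delete symbols differing from its last output. Its capacity bound can be
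approached only if its output has the statistics produced by a uniform input. An
\emph{Identification Lemma} (Lemma~\ref{lem:identify}) shows that no other
stationary input produces those statistics.

\subsection{Related work}\label{sec:related}

The collision attack and the list-decoding thresholds are due to Dehmel and
Li~\cite{DL}. Their proof applies pseudorandomness to $L+1$ codewords jointly,
and they give no matching construction. Christ, Golowich, Gunn, Moitra and
Wichs~\cite{CGGMW} build secret-key binary PRCs for a constant fraction of edits
from the permuted codes conjecture. Huang, Li, Mao and Zhou~\cite{HLMZ} build
public-key PRCs for a sublinear number of edits.

Computationally bounded channels go back to Lipton~\cite{Lipton}. Guruswami and
Smith~\cite{GS} introduced the model used here, with a stochastic encoder, no
shared secret and a channel of fixed polynomial size. For a fraction $p$ of bit
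flips, they showed that unique decoding is impossible when $p>1/4$. Shaltiel and
Silbak~\cite{SS} gave Monte Carlo codes of rate approaching $1-h_2(p)$ for every
$p<1/4$; see~\cite{LSW} for recent cryptographic versions.
Corollary~\ref{cor:capacity} locates the corresponding transition for deletions.
The argument at $1/4$ does not carry over. It rests on the Plotkin bound, which
applies to every code of positive rate, whereas the binary zero-rate threshold
for worst-case deletions is $\sqrt2-1$~\cite{BGH,Hamai}.

Haeupler, Shahrasbi and Sudan~\cite{HSS} showed that random codes are
list-decodable from deletions at rates approaching $C_q(\delta)$, and gave a
larger upper bound. Con, Doron and Ribeiro~\cite{CDR} bound the binary
list-decoding capacity by the capacity of the random deletion channel. Our proof
passes through the upper bound $C_q(\delta)$, but its purpose is the strict
improvement on that bound. The constants $\gm r$ were introduced for $r=2$
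in~\cite{CS}, and Li, Ren and Wen~\cite{LRW} proved that
$\gamma_2^{(r)}=1/2+\Theta(1/\sqrt r)$.

That good codes must imitate the optimal channel statistics is a classical
principle~\cite{ShamaiVerdu}. Recovering input statistics from a deletion channel
by a change of variable is familiar from trace reconstruction~\cite{DOS,NP}. Our
construction adapts several known ideas: random permutations~\cite{Lipton},
polynomially many shared keys~\cite{Ahlswede}, hash tags~\cite{Langberg}, the
fact that a small circuit can produce few valid codewords~\cite{SS}, and
tie-breaking by independence tests~\cite{CN,Hughes}.

\section{Preliminaries and combinatorial input}\label{sec:prelim}

\subsection{Adversarial channel models}

Let $\Sigma=\{0,\dots,q-1\}$. A \emph{$\delta$-deletion channel} is a randomised
map that deletes at most $\delta n$ symbols from each $x\in\Sigma^n$. The receiver
sees only the remaining subsequence. The class $\Cpk$ of~\cite{DL} consists of
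the probabilistic polynomial-time $\delta$-deletion channels that receive the
public key. A channel has \emph{size $s$} if its set of deleted positions is
computed from $x$ by a randomised Boolean circuit with at most $s$ wires. Such a
circuit is chosen after the code and the message, and may depend on both in any
way. Algorithms may draw uniform integers from a given range.

\subsection{Definitions and notation}

\begin{definition}[Code and capacity]
An \emph{$L$-list code} of length $n$ with $M$ messages consists of a randomised
map $\Enc:[M]\to\Sigma^n$ and a randomised map $\Dec$ from $\Sigma^*$ to sets of
at most $L$ messages. Its rate is $(\log_qM)/n$. Its error on a message $m$ and a
channel $E$ is $\Pr[m\notin\Dec(E(\Enc(m)))]$.

We let $\Capa(\delta)$ be the supremum of the rates $R$ with the following
property. For every $c$ there are $L$-list codes of rate at least $R$, for all
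large $n$, whose maximum error over messages and $\delta$-deletion channels of
size $n^c$ tends to $0$.
\end{definition}

A keyed code becomes a code in this sense once its keys are fixed. For
independent uniform $U_1,\dots,U_r\in\Sigma^n$, superadditivity gives
\[
\gm r:=\lim_{n\to\infty}\frac{\E[\LCS(U_1,\dots,U_r)]}{n}
=\sup_n\frac{\E[\LCS(U_1,\dots,U_r)]}{n}.
\]
Copying a stretch from each string in turn, and embedding it greedily in the
others, shows that $\gm r\ge r/(1+(r-1)q)>1/q$. Hence the interval
$(1-\gm r,1-1/q)$ is not empty.

Let $\mathcal M$ be the space of shift-invariant probability measures on
$\Sigma^{\mathbb Z}$. It is compact and metrisable in the weak topology. Let
$\mathsf U\in\mathcal M$ be the uniform product measure. For $x\in\Sigma^n$, let
$\mu_x\in\mathcal M$ be the law of a uniformly random shift of the periodic
extension of $x$. A \emph{factor} of a word is a contiguous subword, and
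$\#_u(z)$ is the number of occurrences of $u$ as a factor of $z$.

\begin{definition}[Normal word]
A word $x$ is \emph{$w$-normal} if the law of $w$ consecutive symbols under
$\mu_x$ is within total variation distance $1/w$ of uniform.
\end{definition}

For fixed $w$ this can be tested in linear time, and a uniform word passes with
probability $1-o(1)$.

\subsection{Common subsequences of normal words}

\begin{lemma}[Pointwise LCS bound]\label{lem:pointwise}
Let $r\ge2$ and $0<\rho<\gm r$. There are an integer $w$ and a deterministic
linear-time map $Z$, invariant under permutations of its $r$ arguments, with the
following property. For all large $n$ and all $w$-normal
$x_1,\dots,x_r\in\Sigma^n$, the word $Z(x_1,\dots,x_r)$ is a common subsequence
of $x_1,\dots,x_r$ of length at least $\rho n$.
\end{lemma}
\begin{proof}
Choose $\alpha>0$ and $\ell$ such that $r$ uniform words of length $\ell$ have
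expected LCS at least $(\rho+3\alpha)\ell$. Call a word of length $P+\ell-1$
\emph{good} if a uniformly chosen one of its $P$ factors of length $\ell$ is
within total variation distance $\alpha/r$ of uniform. By the law of large
numbers, we can fix $P$ so that a uniform word is bad with probability at most
$\alpha/(2r\ell)$. Take $w\ge\max\{P+\ell,\,2r\ell/\alpha\}$. In a $w$-normal
word, at most $\alpha n/(r\ell)$ positions start a bad factor.

Index positions from $0$, and consider $0\le j<\lfloor(n-P)/\ell\rfloor$. For all
but $\alpha n/\ell$ values of $j$, position $j\ell$ starts a good factor in each
of the $r$ words. Draw independent uniform shifts
$\sigma_1,\dots,\sigma_r\in\{0,\dots,P-1\}$. Let block $j$ of $x_i$ be its factor
of length $\ell$ starting at $j\ell+\sigma_i$. For each of these good values of
$j$, the $r$ blocks are jointly within distance $\alpha$ of uniform, so their
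expected LCS is at least $(\rho+2\alpha)\ell$. Concatenating over $j$ gives a
common subsequence of expected length at least
\[
(\rho+2\alpha)(n-P-\ell)-\alpha n\ \ge\ \rho n
\]
for large $n$. Some choice of shifts attains this bound. The map $Z$ sorts its
inputs, tries all $P^r$ choices, and returns the longest concatenation, breaking
all ties lexicographically.
\end{proof}

\section{Identification lemma and deletion ceiling}\label{sec:ceiling}

\subsection{The inertial channel}

For $0\le b<1$, the \emph{inertial channel} $I_b$ marks each position
independently with probability $b$. It reads its input from left to right. Its
\emph{state} is the last symbol that it kept, or $0$ if there is none. It deletes
a symbol exactly when that symbol is marked and differs from the state. A marked
symbol never changes the state, so the state is also the last unmarked symbol,
once there is one.

Put $A_b:=q-(q-1)b$, and consider the Markov chain on $\Sigma$ with
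\[
p_b(a,a)=\frac1{A_b},\qquad p_b(a,a')=\frac{1-b}{A_b}\quad(a'\ne a).
\]
Its stationary distribution is uniform. Let $\nu_b(z)$ be the probability that
the chain, started at $0$, produces $z$ in its next $|z|$ steps. Let $T(z)$ be the
number of adjacent unequal pairs in the word $0z$.

\begin{lemma}[Output weights]\label{lem:weights}
For every $x\in\Sigma^n$ and every $z$ of length at most $n$,
\[
\Pr[I_b(x)=z]\ \le\ \omega_b(z):=b^{\,n-|z|}(1-b)^{T(z)}
\ =\ b^{\,n-|z|}A_b^{|z|}\,\nu_b(z).
\]
\end{lemma}
\begin{proof}
The last symbol of $x$ was kept if and only if it equals the last symbol of $0z$.
By induction from the right, $x$ and $z$ determine the deleted positions. These
$n-|z|$ positions must be marked, and the $T(z)$ kept positions at which the state
changes must be unmarked. The identity is the definition of $\nu_b$.
\end{proof}

The channel also acts on $\Sigma^{\mathbb Z}$, with the state given by the last
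unmarked symbol. For an input with law $\mu\in\mathcal M$ and a nonempty word
$u$, let $\Phi_{\mu,b}(u)$ be the probability that position $0$ is kept and that
the output from that position on begins with $u$. For a uniform input, a position
is kept with probability $1-b+b/q=A_b/q$, and the output follows the chain $p_b$.
Hence
\begin{equation}\label{eq:uniform}
\Phi_{\mathsf U,b}(u)=\frac{A_b}{q}\,\bar\nu_b(u),\qquad
\bar\nu_b(u):=\frac1q\prod_{i<|u|}p_b(u_i,u_{i+1}).
\end{equation}

\begin{lemma}[Output statistics]\label{lem:stats}
Fix $b_1<1$ and a nonempty word $u$. The map $(\mu,b)\mapsto\Phi_{\mu,b}(u)$ is
continuous on $\mathcal M\times[0,b_1]$. For every $\xi>0$,
\[
\Pr\Big[\big|\#_u(I_b(x))/n-\Phi_{\mu_x,b}(u)\big|>\xi\Big]\longrightarrow0
\qquad(n\to\infty),
\]
uniformly over $x\in\Sigma^n$ and $b\le b_1$.
\end{lemma}
\begin{proof}
Let $\chi_i$ indicate that position $i$ is kept and starts an occurrence of $u$ in
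the output. Let $G_i$ be the event that $[i-K,i)$ contains an unmarked position
and $(i,i+K]$ contains at least $|u|$ of them. Its complement has probability at
most some $\beta_K\to0$, uniformly in $b\le b_1$. The variable
$\chi_i\mathbf1_{G_i}$ is a fixed function of the symbols and marks in
$[i-K,i+K]$. Thus $\E[\chi_0\mathbf1_{G_0}]$ is continuous in $(\mu,b)$ and within
$\beta_K$ of $\Phi_{\mu,b}(u)$. This proves continuity.

For a finite input, the sum of $\chi_i\mathbf1_{G_i}$ over $K<i\le n-K$ has mean
$n\E_{\mu_x}[\chi_0\mathbf1_{G_0}]+O(K)$ and variance $O(Kn)$. Its expected
distance from $\#_u(I_b(x))$ is at most $\beta_Kn+2K$. Apply the inequalities of
Chebyshev and Markov, let $n\to\infty$, and then let $K\to\infty$.
\end{proof}

\subsection{Identification lemma}

\begin{lemma}[Identification Lemma]\label{lem:identify}
Let $0<b<1$ and $\mu\in\mathcal M$. If $\Phi_{\mu,b}(u)=\Phi_{\mathsf U,b}(u)$ for
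every nonempty word $u$, then $\mu=\mathsf U$.
\end{lemma}
\begin{proof}
\emph{Operators.} We make the following definitions both on $L^2(\mu)$ and on
$L^2(\mathsf U)$. Let $Sf$ be the composition of $f$ with the left shift, so that
$S$ is unitary. For $a\in\Sigma$ put
\[
X_af:=\mathbf1[x_0=a]\,Sf,\qquad
Y_a:=X_a\sum_{j\ge0}b^j(S-X_a)^j .
\]
Then $\sum_aX_a=S$ and $\|S-X_a\|\le1$, so the series converges. For a word $v$,
the function $X_{v_1}\cdots X_{v_k}1$ is the indicator that
$x_0\cdots x_{k-1}=v$.

Let $\kappa(x)\in[1-b,1]$ be the probability, over the marks, that position $0$
is kept. For an operator $P$ put $\Lambda_\mu(P):=\E_\mu[\kappa\cdot P1]$, so that
$|\Lambda_\mu(P)|\le\|P\|$. After keeping the symbol $a$, the channel deletes some
number $j\ge0$ of symbols different from $a$, each with probability $b$. It keeps
the following symbol with probability $1$ if that symbol is $a$, and with
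probability $1-b$ otherwise. The marks involved are independent of those that
determine whether position $0$ is kept. Therefore
\[
\Phi_{\mu,b}(u_1\cdots u_k)
=(1-b)^{|\{i:\,u_i\ne u_{i+1}\}|}\,
\Lambda_\mu(Y_{u_1}\cdots Y_{u_{k-1}}X_{u_k}).
\]
Since $\sum_aX_a1=1$, we can divide by the power of $1-b$ and sum over $u_k$. The
hypothesis then shows that $\Lambda_\mu$ and $\Lambda_{\mathsf U}$ agree on every
noncommutative polynomial in the $Y_a$, constants included.

Call an operator, defined on both spaces, \emph{observable} if one sequence of
such polynomials converges to it in norm on both. Observable operators are closed
under linear combinations, products and norm limits. The functionals
$\Lambda_\mu$ and $\Lambda_{\mathsf U}$ agree on them.

\emph{Inversion.} We show that each $X_a$ is observable. Put
$V_a:=X_a\sum_{j\ge0}b^jS^j$. Expand $S^j=(X_a+(S-X_a))^j$ and group the terms by
their number of factors $X_a$. This gives
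\[
V_a=\sum_{i\ge1}b^{\,i-1}Y_a^{\,i}.
\]
The series converges in norm. Indeed, all terms of the expansion preserve
nonnegativity, and those with $i>K$ have $j\ge K$. The remainder after $K$ terms
is therefore dominated by $X_a\sum_{j\ge K}b^jS^j$, which has norm at most
$b^K/(1-b)$. So $V_a$ is observable.

Since $\sum_aV_a=S(1-bS)^{-1}$, the operator
\[
B:=(1-b^2)\sum_aV_a-b=(S-b)(1-bS)^{-1}
\]
is observable. It is an isometry, because $(S-b)^*(S-b)=(1-bS)^*(1-bS)$ for
unitary $S$. Hence $(1+bB)^{-1}=\sum_{j\ge0}(-bB)^j$ is observable too. Finally,
$1+bB=(1-b^2)(1-bS)^{-1}$, and so
\[
X_a=V_a(1-bS)=(1-b^2)\,V_a\,(1+bB)^{-1}
\]
is observable.

\emph{Conclusion.} For every word $v$ with cylinder set $[v]$,
\[
(1-b)\,\mu([v])\le\Lambda_\mu(X_{v_1}\cdots X_{v_k})
=\Lambda_{\mathsf U}(X_{v_1}\cdots X_{v_k})\le\mathsf U([v]).
\]
By shift-invariance, $\mu\le\mathsf U/(1-b)$ on all cylinder sets, and hence on
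all Borel sets. Thus $\mu$ has a shift-invariant density with respect to
$\mathsf U$. As $\mathsf U$ is ergodic, this density is constant.
\end{proof}

\subsection{Rate forces normality}

\begin{proposition}\label{prop:rate}
Fix $\delta\in(0,1-1/q)$ and put $C:=C_q(\delta)$. Given an $L$-list code with $M$
messages, let $m$ be a uniform message and $x\leftarrow\Enc(m)$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is a linear-time $\delta$-deletion channel
$F$ such that every code satisfies
\[
\Pr[m\in\Dec(F(x))]\le Lq^{(C+\epsilon)n}/M+o(1).
\]
\item[(b)] For every $w$ there are an $\epsilon>0$ and a linear-time
$\delta$-deletion channel $F$ such that every code satisfies
\[
\Pr[m\in\Dec(F(x))\text{ and $x$ is not $w$-normal}]
\le Lq^{(C-2\epsilon)n}/M+o(1).
\]
\end{enumerate}
Neither $F$ nor the terms $o(1)$ depend on the code.
\end{proposition}
\begin{proof}
Put $f(t,b):=b^tA_b^{1-t}$. By Lemma~\ref{lem:weights}, the words of length
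$(1-t)n$ have total $\omega_b$-weight $f(t,b)^n$. The function
$b\mapsto\log f(\delta,b)$ is strictly concave on $(0,1]$. Its maximum is at
\[
b_0:=\frac{\delta q}{q-1},\qquad\text{where}\qquad
A_{b_0}=q(1-\delta),\qquad f(\delta,b_0)=q^{C}.
\]
Fix a rational $b_1\in(b_0,1)$ with $A_{b_1}\le q^{C/2}$.

\emph{The channel.} Let $0<\tau\le\delta/2$, to be chosen below, and fix a
rational $\widehat\delta\in[\delta-\tau/4,\delta]$. The deletion rate
$d(\mu,b):=1-\sum_a\Phi_{\mu,b}(a)$ is uniformly continuous on
$\mathcal M\times[0,b_1]$. Choose $J$ so that changing $b$ by $b_1/J$ changes
$d(\mu,b)$ by at most $\tau/4$. The channel $F$ runs $I_b(x)$ independently for
each $b\in\{0,b_1/J,\dots,b_1\}$. It selects the largest $b$ whose run deleted at
most $\widehat\delta n$ symbols, and returns the output $z$ of that run. The value
$b=0$ always qualifies.

By Lemma~\ref{lem:stats}, with probability $1-o(1)$ every run deletes a fraction
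within $\tau/4$ of $d(\mu_x,b)$. If the selected $b$ is less than $b_1$, the next
run exceeded the budget. So, with probability $1-o(1)$, the selected pair
$(b,z)$ satisfies
\begin{equation}\label{eq:cases}
b=b_1\qquad\text{or}\qquad t:=1-|z|/n\in[\delta-\tau,\delta].
\end{equation}

\emph{Counting.} Let $\mathcal Z$ be any set of pairs $(b,z)$, with $b$ in the
grid, that does not depend on $x$. A pair is selected with probability at most
$\omega_b(z)$, whatever the input. Hence
\begin{equation}\label{eq:count}
\Pr[m\in\Dec(F(x)),\ \text{selected pair in }\mathcal Z]
\le\frac1M\sum_{(b,z)\in\mathcal Z}\omega_b(z)\sum_{m'}\Pr[m'\in\Dec(z)]
\le\frac LM\sum_{(b,z)\in\mathcal Z}\omega_b(z).
\end{equation}
The pairs with $b=b_1$ have total weight at most $(n+1)q^{Cn/2}$. The other pairs
satisfying~\eqref{eq:cases} have total weight at most $(n+1)(J+1)\max f(t,b)^n$,
where the maximum is over $t\in[\delta-\tau,\delta]$ and $b\in[0,1]$. As
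$\max f(t,b)\to q^C$ when $\tau\to0$, this proves (a).

\emph{Non-normal inputs.} Let $\mathcal K\subset\mathcal M$ consist of the
measures whose length-$w$ marginal is at distance at least $1/w$ from uniform.
This set is compact, does not contain $\mathsf U$, and contains $\mu_x$ whenever
$x$ is not $w$-normal. By Lemmas~\ref{lem:stats} and~\ref{lem:identify} and
compactness, there are $k$ and $\xi>0$ such that every $\mu\in\mathcal K$ has a
word $u$ with $|u|\le k$ and
\begin{equation}\label{eq:gap}
|\Phi_{\mu,b_0}(u)-(1-\delta)\bar\nu_{b_0}(u)|>4\xi .
\end{equation}
Here we used~\eqref{eq:uniform}. Call $z$ \emph{atypical} if
$\big|\#_u(z)-|z|\,\bar\nu_{b_0}(u)\big|>\xi|z|$ for some $u$ with $|u|\le k$.
Word frequencies in a finite irreducible Markov chain deviate by a constant from
their stationary values with exponentially small
probability~\cite[Section~3.1]{DZ}. So there is a $c>0$ such that, for large $n$,
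the atypical words of any one length in $[(1-\delta)n,n]$ have $\nu_{b_0}$-measure
at most $q^{-cn}$.

Next choose $\zeta>0$ so that, whenever $b\le b_1$ and $|b-b_0|\le\zeta$,
\[
|\Phi_{\mu,b}(u)-\Phi_{\mu,b_0}(u)|\le\xi\quad(\mu\in\mathcal M,\ |u|\le k),
\qquad
\max\Big\{\frac b{b_0},\frac{1-b}{1-b_0}\Big\}\le q^{c/3}.
\]
The second condition gives $\omega_b(z)\le q^{cn/3}\omega_{b_0}(z)$ for all $z$.
Finally, since $b_0$ is the unique maximiser of $f(\delta,\cdot)$, we can choose
$\tau\le\xi$ and $c'>0$ so that all $t\in[\delta-\tau,\delta]$ satisfy
\[
f(t,b_0)\le q^{C+c/3},\qquad
f(t,b)\le q^{C-c'}\quad\text{whenever }|b-b_0|\ge\zeta .
\]

Suppose that $x$ is not $w$-normal, and take $u$ as in~\eqref{eq:gap} for
$\mu=\mu_x$. By Lemma~\ref{lem:stats}, with probability $1-o(1)$ every run with
$|b-b_0|\le\zeta$ has
$|\#_u(z)/n-(1-\delta)\bar\nu_{b_0}(u)|>2\xi$. If that run also has
$t\in[\delta-\tau,\delta]$, its output is atypical. Together
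with~\eqref{eq:cases}, this puts the selected pair, with probability $1-o(1)$,
in one of three classes:
\begin{enumerate}
\item $b=b_1$;
\item $t\in[\delta-\tau,\delta]$ and $|b-b_0|\ge\zeta$;
\item $t\in[\delta-\tau,\delta]$, $|b-b_0|<\zeta$, and $z$ is atypical.
\end{enumerate}
For fixed $b$ and $|z|$, these classes have weight at most $q^{Cn/2}$,
$q^{(C-c')n}$ and $q^{cn/3}q^{(C+c/3)n}q^{-cn}=q^{(C-c/3)n}$, respectively.
Now~\eqref{eq:count} proves (b) for any $\epsilon>0$ with
$2\epsilon<\min\{C/2,c',c/3\}$.
\end{proof}

\subsection{The ceiling near capacity}

\begin{theorem}[Deletion ceiling without pseudorandomness]\label{thm:main}
Let $\delta\in(1-\gm{L+1},1-1/q)$. There are an $\epsilon>0$ and a randomised
linear-time algorithm $E(x_0;x_1,\dots,x_L)$, which always deletes at most
$\delta n$ symbols from $x_0$, with the following property. Take any $L$-list code
of length $n$ and rate at least $C_q(\delta)-\epsilon$. Draw independent uniform
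messages $m_0,\dots,m_L$ and independent codewords $x_i\leftarrow\Enc(m_i)$. Then
\[
\Pr\big[m_0\in\Dec\big(E(x_0;x_1,\dots,x_L)\big)\big]\ \le\ \frac L{L+1}+o(1),
\]
where $o(1)$ does not depend on the code. Consequently:
\begin{enumerate}
\item[(i)] every such code has error at least $1/(L+1)-o(1)$ on some message and
some $\delta$-deletion channel of size $O(n\log n)$;
\item[(ii)] no family of public-key codes with these rates, polynomial-time
encoding and $n\to\infty$ is robust against $\Cpk$, whether or not it is
pseudorandom.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:pointwise} with $r=L+1$ and $\rho=1-\delta$ to obtain $w$ and
$Z$. Apply Proposition~\ref{prop:rate}(b) to this $w$ to obtain $\epsilon$ and
$F$. For large $n$ the attack is Algorithm~\ref{alg:E}; for the finitely many
other lengths it returns $x_0$.

\begin{algorithm}[H]
\caption{$E(x_0;x_1,\dots,x_L)$}\label{alg:E}
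\begin{algorithmic}[1]
\If{$x_0$ is not $w$-normal} \Return $F(x_0)$
\ElsIf{$x_1,\dots,x_L$ are all $w$-normal} \Return $Z(x_0,\dots,x_L)$
\Else{} \Return $x_0$
\EndIf
\end{algorithmic}
\end{algorithm}

Let $p$ be the probability that $x_0$ is $w$-normal. The first branch contributes
at most $Lq^{-\epsilon n}+o(1)=o(1)$ to the success probability. The third
contributes at most $p-p^{L+1}$.

The second branch is taken on the event $G$ that all $L+1$ words are normal, which
has probability $p^{L+1}$. The pairs $(m_i,x_i)$ are exchangeable, and both $G$ and
$Z$ are invariant under permuting them. The contribution of this branch is
therefore
\[
\frac1{L+1}\,\E\Big[\mathbf1_G\cdot
\big|\{i:m_i\in\Dec(Z(x_0,\dots,x_L))\}\big|\Big]
\ \le\ \frac L{L+1}\,p^{L+1}+\frac{(L+1)^2}{M}.
\]
The last term bounds the probability that two of the messages coincide. In total,
the success probability is at most $p-p^{L+1}/(L+1)+o(1)$. The function
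$p-p^{L+1}/(L+1)$ increases on $[0,1]$ and equals $L/(L+1)$ at $p=1$.

For (i), fix $m_0$, the words $x_1,\dots,x_L$ and the coins of $E$ by averaging.
The deleted positions are computed by a constant number of finite-state passes,
counters and comparisons, so size $O(n\log n)$ suffices. For (ii), the channel
draws $x_1,\dots,x_L$ with the public encoder. The bound holds for each fixed pair
of keys, and hence on average over keys.
\end{proof}

Lemma~\ref{lem:pointwise} also weakens the hypothesis of~\cite{DL} at every rate.

\begin{corollary}[One codeword suffices]\label{cor:single}
Let $\delta\in(1-\gm{L+1},1)$, and take $w$ from Lemma~\ref{lem:pointwise} with
$r=L+1$ and $\rho=1-\delta$. Consider public-key $L$-list codes with
polynomial-time encoding and $n\to\infty$. Let $m_0,\dots,m_L$ be distinct,
efficiently computable messages. Suppose that each of them, separately, has a
$w$-normal encoding with probability $1-o(1)$ over the keys and the encoder's
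coins. Then the code is not robust against $\Cpk$. The supposition holds if a
single codeword of each message is indistinguishable from uniform.
\end{corollary}
\begin{proof}
To attack $m_i$, the channel encodes the other $L$ messages. It applies $Z$ if all
$L+1$ words are normal, and otherwise deletes nothing. Couple the $L+1$
experiments by using the same keys, codewords and decoder coins, as in~\cite{DL}.
By a union bound, all words are normal with probability $1-o(1)$, and then at most
$L$ experiments succeed. Hence the smallest success probability is at most
$L/(L+1)+o(1)$. The last claim holds because normality is efficiently testable.
\end{proof}

There is no such statement for substitutions. A uniform binary word and its
complement are each uniform, yet they are at the largest possible Hamming
distance.

\section{Codes below the ceiling}\label{sec:codes}

We start from a code for channels that do not know the key. Its construction uses
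standard concatenation and is given in Appendix~\ref{app:keyed}.

\begin{lemma}[One-time keyed code]\label{lem:keyed}
Fix $\delta\in(0,1-1/q)$ and $\epsilon>0$. For all large $n$ there are a key $K$,
sampled in polynomial time, and deterministic polynomial-time maps
$e_K:\bits^{k'}\to\Sigma^n$ and $d_K:\Sigma^*\to\bits^{k'}$, with
$k'\ge(C_q(\delta)-\epsilon)n\log_2q$, as follows. For each fixed $u$, the word
$e_K(u)$ is uniform, and every $\delta$-deletion channel $E$ chosen independently
of $K$ satisfies
\[
\Pr\big[d_K(E(e_K(u)))\ne u\big]\le2^{-n^{2/3}}.
\]
\end{lemma}

We shall publish more keys than the channel can store. The channel can still
hardwire some valid codewords, and these may be very close to one another. The
decoder separates them from the transmitted word by testing which candidates
behave like a fresh uniform string with respect to the others.

\begin{theorem}[Matching codes]\label{thm:codes}
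Let $0<\delta<1-\gm{L+1}$ and $\epsilon>0$. For all large $n$ and every integer
$s$ with $n\le s\le2^{\sqrt n}$, there are algorithms $\KGen,\Enc,\Dec$, running in
time $s^{O(1)}$, where $\KGen$ outputs only a public string $\pk$. They form an
$L$-list code of length $n$ and rate at least $C_q(\delta)-\epsilon$. With
probability at least $1-2^{-n}$ over $\pk$:
\begin{enumerate}
\item[(a)] the error is at most $1/s$ on every message and every
$\delta$-deletion channel of size $s$;
\item[(b)] no oracle circuit of size $s$ distinguishes $\Enc$ from an oracle
returning fresh uniform words with advantage more than $1/s$.
\end{enumerate}
The circuits may depend on $\pk$.
\end{theorem}
\begin{proof}
\emph{Construction.} Fix a rational $\alpha>0$ with
$\gm{L+1}+(3L+4)\alpha<1-\delta$, and put
\[
D:=s^2,\qquad N:=s^{2L+6},\qquad t:=2\lceil\log_2N\rceil+1 .
\]
Apply Lemma~\ref{lem:keyed} with $\epsilon/2$. Messages have $k:=k'-t$ bits, which
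gives the stated rate since $t=O(\sqrt n)$. The string $\pk$ consists of
independent keys $K_1,\dots,K_N$ and an independent $(N+D)$-wise independent
function $H:[N]\times\bits^k\to\bits^t$ with uniform values. For $H$ we use a
truncated random polynomial over a field of characteristic two. To encode $m$,
draw a uniform \emph{seed} $i\in[N]$ and send
\[
x_{i,m}:=e_{K_i}(m,H(i,m)).
\]

For a list $\mathcal T$ of at most $L+1$ words in $\Sigma^n$, define
\[
g(\mathcal T):=\E\big[\LCS(\mathcal T,U_1,\dots,U_{L+1-|\mathcal T|})\big],
\]
where the $U_j$ are independent uniform words. The decoder is
Algorithm~\ref{alg:dec}. It runs in time $s^{O(1)}$ because $L$ is constant.

\begin{algorithm}[H]
\caption{$\Dec(z)$}\label{alg:dec}
\begin{algorithmic}[1]
\State For each $i\in[N]$, compute $(m',\tau'):=d_{K_i}(z)$. Call $x_{i,m'}$ a
\emph{candidate}, with message $m'$, if $\tau'=H(i,m')$ and $z$ is a subsequence
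of $x_{i,m'}$.
\State For each set $\mathcal T$ of at most $L+1$ candidates, let
$\widehat g(\mathcal T)$ be one sample of the random variable that defines
$g(\mathcal T)$.
\State Call a candidate $x$ \emph{generic} if
$\widehat g(\mathcal T\cup\{x\})\le\widehat g(\mathcal T)+3\alpha n$ for every set
$\mathcal T$ of at most $L$ candidates whose messages differ from that of $x$.
\State Return the messages of the generic candidates, or the empty list if there
are more than $L$ such messages.
\end{algorithmic}
\end{algorithm}

\emph{The list is short.} Changing one symbol changes an LCS by at most one, and
there are $2^{O(\sqrt n)}$ sets $\mathcal T$. By McDiarmid's
inequality~\cite{McDiarmid}, all estimates are within $\alpha n$ of their means,
except with probability $e^{-\Omega(n)}$ over the decoder's coins. Assume that
they are. If $x_0,\dots,x_L$ were generic candidates with distinct messages, adding
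them to $\mathcal T$ one at a time would give
\[
|z|\le\LCS(x_0,\dots,x_L)\le\widehat g(\emptyset)+3(L+1)\alpha n
\le\big(\gm{L+1}+(3L+4)\alpha\big)n<(1-\delta)n .
\]
This is impossible for a channel output. So it suffices to show that the
transmitted word is usually a generic candidate.

\emph{Few seeds are bad.} Fix a message $m$ and a deterministic channel $E$ of
size $s$. Put $z_i:=E(x_{i,m})$. Conditional on $H$, the words $x_{i,m}$ for
$i\in[N]$ are independent and uniform. For large $n$, each of the following
events has probability at most $2^{-D}$ over $\pk$.

\begin{enumerate}
\item \emph{At least $D$ seeds $i$ have $d_{K_i}(z_i)\ne(m,H(i,m))$.}
Conditional on $H$, these failures are independent. By Lemma~\ref{lem:keyed} the
probability is at most $(N2^{-n^{2/3}})^D$.

\item \emph{The set $\mathcal F$ has at least $D$ elements,} where $\mathcal F$
consists of the pairs $(i',m')$ such that $m'\ne m$ and
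$d_{K_{i'}}(z_i)=(m',H(i',m'))$ for some $i$. Condition on all keys and on the $N$
values $H(\cdot,m)$. This determines the at most $N^2$ triples
$(i',d_{K_{i'}}(z_i))$. Any $D$ further values of $H$ remain independent and
uniform, so the probability is at most $(N^22^{-t})^D$.

\item \emph{For some list $\mathcal T$ of at most $L$ words, at least $D$ seeds
$i$ have $g(\mathcal T,x_{i,m})>g(\mathcal T)+\alpha n$.} For fixed $\mathcal T$,
the function $x\mapsto g(\mathcal T,x)$ is $1$-Lipschitz and has mean
$g(\mathcal T)$ on uniform $x$. The probability is therefore at most
$(L+1)q^{Ln}(Ne^{-2\alpha^2n})^D$.
\end{enumerate}

Suppose that none of these events occurs. There are at most $D^L$ sets
$\mathcal T$ of at most $L$ words $x_{i',m'}$ with $(i',m')\in\mathcal F$. So, for
all but $D+D^{L+1}$ seeds $i$, the word $x_{i,m}$ is a candidate for $z_i$ and
satisfies $g(\mathcal T,x_{i,m})\le g(\mathcal T)+\alpha n$ for all these sets.
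Every candidate with a message other than $m$ comes from $\mathcal F$. Hence
$x_{i,m}$ is generic whenever the estimates are accurate. The error is at most
\[
(D+D^{L+1})/N+e^{-\Omega(n)}\le1/s .
\]

\emph{All circuits at once.} Fix $m$ and a deterministic circuit of size $s$ with
one output bit. By Hoeffding's inequality, its acceptance probabilities on
$\Enc(m)$ and on a uniform word differ by more than $s^{-2}$ with probability at
most $2e^{-2N/s^4}\le2^{-D}$ over $\pk$.

There are at most $q^n2^{O(s\log s)}\le2^{D/2}$ pairs of a message and a circuit.
By a union bound, all the conclusions above hold simultaneously, except with
probability $4\cdot2^{-D/2}\le2^{-n}$. A randomised channel is a mixture of
deterministic ones, which proves (a).

For (b), use hybrids in which the first $j$ queries are answered by $\Enc$ and the
rest uniformly. To compare two consecutive hybrids, fix the circuit's coins and
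all answers except the one in which they differ. This fixes the message in that
query and leaves a circuit of size $s$ with a single input word. Each of the at
most $s$ steps therefore contributes at most $s^{-2}$.
\end{proof}

\begin{corollary}[Location of the transition]\label{cor:capacity}
If $0<\delta<1-\gm{L+1}$, then $\Capa(\delta)=C_q(\delta)$. If
$1-\gm{L+1}<\delta<1-1/q$, then $\Capa(\delta)<C_q(\delta)$.
\end{corollary}
\begin{proof}
In the first range, use Theorem~\ref{thm:codes} with $s=n^c$ and
Proposition~\ref{prop:rate}(a), whose channel has size $O(n\log n)$. In the
second, use Theorem~\ref{thm:main}(i).
\end{proof}

\section{Scope of the argument}\label{sec:scope}

The loss of rate is caused by the channel's knowledge of the code. If the channel
is independent of the key, Lemma~\ref{lem:keyed} approaches $C_q(\delta)$ for every
$\delta<1-1/q$, and Proposition~\ref{prop:rate}(a) shows that this is optimal.
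The code of that lemma is not pseudorandom under repeated queries, so it does not
settle the question of~\cite{DL} on key-independent channels for PRCs.

The rate hypothesis in Theorem~\ref{thm:main} cannot simply be removed. For $q=2$
and $L=1$, the codes of~\cite{BGH} have positive rate against all channels for
every $\delta<\sqrt2-1$. Our $\epsilon$ comes from a compactness argument and is
not explicit. We also make no claim at the endpoint $\delta=1-\gm{L+1}$.

The algorithms of Theorem~\ref{thm:codes} are slower than the circuits that they
defeat, as in~\cite{GS,SS}. With $s=n^c$ they run in polynomial time, and the error
and distinguishing advantage are $n^{-c}$. With $s=n^{\lceil\log n\rceil}$ both are
negligible against all polynomial-size circuits, but the algorithms take
quasi-polynomial time. Neither choice gives a PRC in the sense of~\cite{DL}, where
one polynomial-time code must resist every polynomial-time adversary.

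\section{Conclusion and open problems}

The deletion fraction $1-\gm{L+1}$ limits every $L$-list code of rate close to
$C_q(\delta)$, provided that the channel can obtain other codewords. Such a code
must use normal words, and any $L+1$ normal words can be made to collide. Below
this fraction, the rate $C_q(\delta)$ can be approached efficiently against
channels of any fixed polynomial size.

It remains to determine $\Capa(\delta)$ above the transition, or even to give an
explicit lower bound on $C_q(\delta)-\Capa(\delta)$. It would also be interesting
to approach $C_q(\delta)$ below the transition with a single polynomial-time code
that resists all of $\Cpk$, under a standard cryptographic assumption.

\section*{AI Disclosure}
This manuscript, including its proofs, was produced by an AI system. The proofs
have not been formally verified.

\appendix
\section{The one-time keyed code}\label{app:keyed}

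\begin{proof}[Proof of Lemma~\ref{lem:keyed}]
We may assume that $\epsilon$ is rational and less than $C_q(\delta)$. Choose
rationals $\delta'\in(\delta,1-1/q)$ and $R$ with
$C_q(\delta)-\epsilon/2<R<C_q(\delta')$. Put $\theta:=\epsilon/8$, and fix an
integer $g$ with $\exp(-g(\delta'-\delta)^2/2)\le\theta/4$. Let
$\ell:=\lceil c_0\log_qn\rceil$, where $c_0$ is a large constant, and let
$G:=\lfloor n/(g\ell)\rfloor$. Divide the first $Gg\ell$ positions into blocks of
length $\ell$.

\emph{Construction.} Let $Q$ be the largest power of two not exceeding
$q^{Rg\ell}$. For large $c_0$ we have $n\le Q\le n^{O(1)}$. The outer code is the
Reed--Solomon code over $\mathbb F_Q$ of length $G$ and dimension
$\lfloor(1-2\theta)G\rfloor$. It corrects up to $\theta G$ errors in polynomial
time. The overall rate will be $(1-2\theta)R-o(1)\ge C_q(\delta)-\epsilon$.

The key has three independent parts:
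\begin{itemize}
\item a uniform assignment of the blocks to $G$ ordered groups of $g$ blocks;
\item an independent uniform word $f_j(v)\in\Sigma^{g\ell}$ for each group $j$ and
each $v\in\mathbb F_Q$;
\item uniform symbols for the positions outside the blocks.
\end{itemize}
If $u$ has outer codeword $(v_1,\dots,v_G)$, then $e_K(u)$ carries $f_j(v_j)$ on
the blocks of group $j$.

Given $z$, call $v$ \emph{plausible} for group $j$ if some concatenation of $g$
factors of $z$, of total length at least $(1-\delta')g\ell$, is a subsequence of
$f_j(v)$. There are at most $(n+1)^{2g}$ concatenations to try when $|z|\le n$. The
decoder takes the first plausible value for each group, or $0$ if there is none,
and decodes the outer code. It returns a fixed message if this fails.

\emph{Analysis.} For every assignment, $x=e_K(u)$ is uniform. So $x$ is
independent of the assignment, and the words $f_j(v)$ with $v\ne v_j$ are
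independent of both. Condition on $x$ and on the deleted positions.

Call a group \emph{heavy} if it lost more than $\delta'g\ell$ symbols. The blocks
lost an average fraction of at most $\delta+o(1)\le(\delta+\delta')/2$. By
Hoeffding's inequality for sampling without replacement, each group is heavy with
probability at most $\theta/4$. Swapping two blocks changes the number of heavy
groups by at most two. The bounded-differences inequality for random
permutations~\cite{McDiarmid} then shows that more than $\theta G/2$ groups are
heavy with probability $e^{-\Omega(G)}$. If group $j$ is not heavy, then $v_j$ is
plausible, because the survivors of each block form a factor of $z$.

By greedy embedding, a fixed word of length at least $(1-\delta')g\ell$ is a
subsequence of a uniform word of length $g\ell$ with probability at most
\[
\Pr\big[\mathrm{Bin}(g\ell,1/q)\ge(1-\delta')g\ell\big]\le q^{-C_q(\delta')g\ell}.
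\]
Hence some $v\ne v_j$ is plausible for group $j$ with probability at most
$(n+1)^{2g}q^{-(C_q(\delta')-R)g\ell}$, which is $o(1)$ for large $c_0$. These
events are independent across groups, so more than $\theta G/2$ of them occur with
probability $e^{-\Omega(G)}$. Thus the outer decoder sees at most $\theta G$
errors, except with probability $e^{-\Omega(n/\log n)}\le2^{-n^{2/3}}$.
\end{proof}

\end{document}
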